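# Denoising linearly reduced data: is out-of-sample harder?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the diagonally reduced spiked model one observes $Y_i=D_i(S_i+\varepsilon_i)$ or $Y_i=D_iS_i+\varepsilon_i$, and predicts the low-rank signals $S_i$ by shrinking projections onto empirical principal components. Dobriban, Leeb and Singer found that the optimal asymptotic error is the same for training samples and for new ones. They expected new samples to do worse at the next order.

We determine the sign and size of the difference, and find that new samples often do better. If entries are missing at rates that vary between samples, the limiting out-of-sample error is always strictly smaller, and the factor can approach two. If the reductions have iid entries, we compute the $1/n$ term in closed form for any number of spikes. For complete data and estimated coefficients, it has the expected sign. Observing each entry with probability $\delta$ adds a term proportional to $(1/\delta-1)(1-3c^2)$, where $c$ is the cosine between the empirical and population components, and this can reverse the sign.

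## 1 Introduction

A standard way to denoise a high-dimensional vector is to project it onto a few empirical principal components (PCs) and shrink. The vector may be one of those used to compute the PCs, or it may arrive later. This paper asks in which case the error is smaller.

We work in the models of Dobriban, Leeb and Singer (2016), henceforth DLS. The signals are
$$S_i=\sum_{k=1}^r\ell_k^{1/2}z_{ik}u_k\in\mathbb R^p. \tag{1}$$
For known diagonal matrices $D_i$, we observe either the *reduced-noise model*
$$Y_i=D_i(S_i+\varepsilon_i) \tag{2}$$
or the *unreduced-noise model*
$$Y_i=D_iS_i+\varepsilon_i. \tag{3}$$
Missing data is the case of (2) with binary $D_i$.

Let $\hat u_k$ be the top eigenvectors of $n^{-1}\sum_{i=1}^nY_iY_i^\top$. The empirical best linear predictor (EBLP) has the form
$$\hat S_i=\sum_{k=1}^r\eta_k\,\hat u_k\hat u_k^\top Y_i. \tag{4}$$
On the training samples this is singular value shrinkage. With $Y_0$ an independent new sample, put
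$$\mathrm{MSE}^{\rm in}_n=\mathbb E\|\hat S_1-S_1\|^2,\qquad \mathrm{MSE}^{\rm out}_n=\mathbb E\|\hat S_0-S_0\|^2 .$$

DLS take $D_i$ with iid entries and let $p/n\to\gamma$. They prove that the two errors are minimized by different coefficients, but that the minima have the same limit. They remark that a new sample ought to be harder, and that this should show in the first finite-sample correction, which they do not compute. We ask whether it is harder at all.

1. **First order.** Does the tie survive when samples are reduced by different amounts? If not, which side wins?
2. **Second order.** When there is a tie, how is it broken?

The in-sample coefficients come from optimal singular value shrinkage (Nadakuditi, 2014; Gavish and Donoho, 2017), and the out-of-sample ones go back to Singer and Wu (2013). Their ratio is the bias factor for predicted PC scores found by Lee, Zou and Wright (2010). The comparison was extended to commuting transforms by Dobriban, Leeb and Singer (2020), and to colored noise by Leeb and Romanov (2021). These are first-order results. We know of no earlier work that determines the sign of the difference.

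Our answers are summarized next. They assume Gaussian signals and noise, and distinct spikes above the phase transition. They concern the denoisers (4), not all possible denoisers.

### 1.1 Unequal reductions

In Sec. 2 the law of $D_i$ varies between samples. Each training sample pulls the PCs toward itself, which multiplies its effective coefficient by an explicit factor (Thm. 2.1). With missing data, the factor is largest for the samples that should be shrunk most. Out-of-sample denoising is therefore strictly easier unless all the rates are equal (Cor. 2.2).

### 1.2 The second-order gap

In Sec. 3 we return to iid reductions and find the limit of $n(\mathrm{MSE}^{\rm out}_n-\mathrm{MSE}^{\rm in}_n)$ (Thm. 3.1). It involves third and fourth moments of the reductions, and interactions between spikes. None of these is visible at first order. Both signs occur (Cor. 3.2).

## 2 Unequal reductions

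### 2.1 Setup

The following assumptions hold throughout the paper.

- The rank $r$ and the spikes $\ell_1>\dots>\ell_r>0$ are fixed, and $p/n\to\gamma\in(0,\infty)$.
- The $u_k$ are orthonormal and delocalized: $\|u_k\|_\infty\le C(\log p)^C/\sqrt p$.
- The $z_{ik}$ and $\varepsilon_{ij}$ are independent standard normal variables.
- The $D_i$ are iid and independent of the signals and noise. Each sample draws a *type* from a fixed finite distribution. Given the type, the diagonal entries of $D_i$ are iid from a fixed bounded law with mean $\mu>0$.

Let $m$ be the noise variance per coordinate given the type. Thus $m=\mathbb E[D_{ij}^2\mid\text{type}]$ in model (2), and $m=1$ in model (3). We regard $\mu$ and $m$ as random variables depending on the type.

For a spike $\ell$, let $a$ be the unique root in $(\gamma\max m,\infty)$ of
$$\ell\,\mathbb E\frac{\mu^2}{a-\gamma m}=1. \tag{5}$$
Define
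$$w=\frac a{a-\gamma m},\qquad c^2=\Big(1-\frac{\gamma\,\mathbb E[m^2w^2]}{a^2}\Big)\frac{\mathbb E[\mu^2w]}{\mathbb E[\mu^2w^2]},\qquad h=\ell c^2. \tag{6}$$
We call the spike *supercritical* if $\gamma\,\mathbb E[m^2w^2]<a^2$. In that case $c^2$ is the limiting squared cosine between the empirical and population PCs. This formula for $c^2$ has the same form as in weighted heteroscedastic PCA (Hong, Balzano and Fessler, 2018; Hong et al., 2023). A subscript $k$ refers to the spike $\ell_k$.

### 2.2 Main result

**Theorem 2.1 (First-order errors).** *Suppose all spikes are supercritical. Let $\eta_k$ be fixed coefficients, which may depend on the type of the sample being denoised. Then*
$$\mathrm{MSE}_n^{\rm out}\to\sum_k\Big(\ell_k+\mathbb E\big[\eta_k^2(m+h_k\mu^2)-2\eta_kh_k\mu\big]\Big), \tag{7}$$
*and $\mathrm{MSE}_n^{\rm in}$ converges to the same expression with $\eta_kw_k$ in place of $\eta_k$. With one coefficient per PC, as in (4), the optimal limits are*
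$$\mathrm{AMSE}^{\rm out}=\sum_k\Big(\ell_k-\frac{h_k^2(\mathbb E\mu)^2}{\mathbb E[m+h_k\mu^2]}\Big),\qquad
\mathrm{AMSE}^{\rm in}=\sum_k\Big(\ell_k-\frac{h_k^2(\mathbb E[w_k\mu])^2}{\mathbb E[w_k^2(m+h_k\mu^2)]}\Big). \tag{8}$$

The tie thus holds whenever $w_k$ can be absorbed into the coefficient. This is so if $m$ is constant, as in DLS and always in model (3). It is also so if the coefficients may depend on the type. Singular value shrinkage does not have that freedom.

**Corollary 2.2 (Missing data).** *In model (2), suppose each entry of a sample is observed with a probability $\delta$ determined by its type.*

1. *We have $\mathrm{AMSE}^{\rm out}\le\mathrm{AMSE}^{\rm in}$, with equality if and only if $\delta$ is constant.*
2. *For every $\gamma>0$ and $\tau\in(0,1)$, there is a sequence of single-spiked models with two types along which*
$$\mathrm{AMSE}^{\rm out}/\ell\to1-\tau,\qquad \mathrm{AMSE}^{\rm in}/\ell\to1-\tau^2 .$$

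In part 2, the gap is a quarter of the signal variance at $\tau=1/2$, and the ratio of the errors tends to two as $\tau\to1$. By Thm. 2.1, this loss is repaired by dividing each training sample's coefficient by its own $w_k$.

Other reductions can favor the training samples. Take two types with $m_1<m_2$ and $\mu_1$ close to zero. Then $w$ is larger on the type that carries the signal, and (8) gives $\mathrm{AMSE}^{\rm in}<\mathrm{AMSE}^{\rm out}$.

## 3 The second-order gap

### 3.1 Setup

Now suppose there is a single type, so that $\mu$ and $m$ are constants. Table 1 collects the notation. The quantity $h$ is that of Sec. 2, multiplied by $\mu^2/m$.

**Table 1: Definitions.**

| Name | Definition |
|---|---|
| Effective spike | $\theta=\mu^2\ell/m$, supercritical if $\theta>\sqrt\gamma$ |
| Squared cosine | $c^2=(1-\gamma/\theta^2)/(1+\gamma/\theta)$ |
| Signal and total variance along $\hat u$ | $h=\theta c^2$ and $b=1+h$ |
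| Relative variance of the reduction | $\omega=\mathrm{Var}(D_{ij})/\mu^2$ |
| Third-moment parameter | $\nu=\mathrm{Cov}(D_{ij},D_{ij}^2)/(\mu m)$ in (2), and $\nu=0$ in (3) |
| Excess kurtosis of the noise | $\kappa=3\,\mathrm{Var}(D_{ij}^2)/m^2$ in (2), and $\kappa=0$ in (3) |

The optimal coefficients of DLS are
$$\eta^{\rm in}=\frac{h}{\mu(1+\theta)},\qquad \eta^{\rm out}=\frac h{\mu(1+h)} . \tag{9}$$
We evaluate them at $\gamma=p/n$, in one of two ways.

- *Oracle tuning* uses the true $\theta_k$.
- *Plug-in tuning* uses the root $\theta>\sqrt\gamma$ of the equation that sets $m(1+\theta)(1+\gamma/\theta)$ equal to the $k$-th sample eigenvalue. If there is no such root, the coefficient is zero.

The two tunings agree at first order, but not at the next.

### 3.2 Main result

**Theorem 3.1 (Second-order gap).** *Suppose $\theta_r>\sqrt\gamma$. In either model,*
$$n\big(\mathrm{MSE}^{\rm out}_n-\mathrm{MSE}^{\rm in}_n\big)\to\frac m{\mu^2}\Big\{\sum_k\Gamma(\theta_k)+2\sum_{j<k}\theta_j\theta_k\frac{c_j^2-c_k^2}{\theta_j-\theta_k}\Big\}. \tag{10}$$
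*Here $\Gamma=\Gamma_0+(h/b)^2\,\Xi$, where*
$$\Gamma_0=\frac\gamma{\theta+\gamma}\times\begin{cases}2b+h/b&\text{for plug-in tuning},\\ (1+b)(2c^2-1/b)&\text{for oracle tuning},\end{cases}$$
$$\Xi=4\omega+\frac{6\nu(1-h)-2\kappa}{\theta}-\kappa(1-c^2).$$

**Corollary 3.2 (Signs).**

1. *With plug-in tuning, the limit (10) is positive for complete data, and for every reduction in model (3).*
2. *With oracle tuning, complete data and $r=1$, it is negative exactly when $2c^2(1+\ell c^2)<1$. For $\gamma=1$ this is the range $1<\ell<3/2$.*
3. *If entries are observed with probability $\delta$ in model (2), then*
$$\Xi=(1/\delta-1)(1-3c^2).$$
*Let $r=1$, with either tuning. If $\theta=\delta\ell$ is fixed with $c^2\ne1/3$, then (10) has the sign of $1-3c^2$ for all small $\delta$. If $\delta$ is fixed and $\ell\to\infty$, then $\Gamma\to2(1+\gamma-1/\delta)$.*

Part 1 confirms the expectation of DLS in two important cases. Part 2 shows that it can fail for the oracle coefficients even without reduction. Part 3 gives a simple rule: if $\delta<1/(1+\gamma)$, every sufficiently strong single spike is easier to denoise out of sample.

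#### 3.2.1 Comments on the proof

Expanding each error separately would require the $1/n$ biases of the sample eigenvalues and cosines, for data whose noise depends on the signal. We avoid this by adding one sample to the training set. We compare both $\mathrm{MSE}^{\rm in}_{n+1}$ and $\mathrm{MSE}^{\rm out}_{n+1}$ with $\mathrm{MSE}^{\rm out}_n$. Because the coefficients are optimal, the biases drop out and only variances and covariances remain.

### 3.3 Related work

Fluctuations in spiked models have been studied by Paul (2007), Yang and Johnstone (2018), and Bao, Ding and Wang (2021). Cheng et al. (2026) treat missing observations. These papers describe eigenvalues and eigenvectors, and do not compare denoising errors.

Our tools are known. We use the local law of Knowles and Yin (2017), the determinant method of Benaych-Georges and Nadakuditi (2012), the rank-one update of Bunch, Nielsen and Sorensen (1978), Lindeberg replacement, and Paul's representation of the Gaussian model.

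## 4 Proofs

### 4.1 Conventions

Both settings are cases of
$$y_i=F_ix_i+B_i\varepsilon_i,\qquad x_i\sim N(0,\Theta),\qquad\Theta=\sum_k\theta_ku_ku_k^\top .$$
Here $F$ and $B$ are bounded diagonal matrices. Given the type, the pairs $(F_{jj},B_{jj})$ are iid with $\mathbb EF_{jj}=\mu$ and $\mathbb EB_{jj}^2=m$.

For Sec. 2, take $F=D$, $B\in\{D,I\}$ and $\theta_k=\ell_k$. For Sec. 3, rescale by setting $y=Y/\sqrt m$, $x=\mu S/\sqrt m$, $F=D/\mu$ and $B\in\{D/\sqrt m,I\}$. This multiplies errors by $\mu^2/m$. After rescaling,
$$\mu=m=1,\qquad \mathrm{Var}\,F_{jj}=\omega,\qquad \mathrm{Cov}(F_{jj},B_{jj}^2)=\nu,\qquad 3\,\mathrm{Var}\,B_{jj}^2=\kappa .$$

All constants are evaluated at $\gamma=p/n$. An event has *overwhelming probability* if its complement has probability smaller than every power of $1/n$. We write $W\prec t$, or $W=O_\prec(t)$, if $|W|\le n^\epsilon t$ with overwhelming probability for each $\epsilon>0$. We restrict to such events without further mention. This is harmless because all losses are bounded by $C(\|x\|^2+\|y\|^2)$.

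The $\hat u_k$ are orthonormal, so the loss of (4) is
$$\|x\|^2+\sum_k\big[\eta_k^2(\hat u_k^\top y)^2-2\eta_k(\hat u_k^\top x)(\hat u_k^\top y)\big]. \tag{11}$$
We treat one $k$ at a time and drop that index. Let $(\hat\lambda,v)$ be the $k$-th eigenpair of $\hat C=n^{-1}\sum_{i\le n}y_iy_i^\top$, with $u^\top v\ge0$. Define
$$\hat h=v^\top\Theta v,\qquad R(z)=(z-\hat C)^{-1}-\frac{vv^\top}{z-\hat\lambda},\qquad R=R(\hat\lambda).$$
Thus $R(z)$ is the resolvent on $v^\perp$, and $R(z)v=0$.

### 4.2 The spectrum of the training data

Let $\Lambda(a)=a+\mathbb E[ma/(a-\gamma m)]$ for $a>\gamma\max m$, and let $a_*$ be its minimizer. The Marchenko–Pastur law of the noise has upper edge $\lambda_*=\Lambda(a_*)$. Let $s(z)$ be the integral of $(z-\cdot)^{-1}$ against this law. It satisfies $s(\Lambda(a))=1/a$ for $a>a_*$.

Supercriticality says that $\Lambda'(a)>0$ at the root of (5). At that root we write $\lambda=\Lambda(a)$ and $s=s(\lambda)=1/a$.

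We use the following result.

**Local law** (Knowles and Yin, 2017, Secs. 3.2–3.3). *Let $X$ be $n\times p$, with independent centered entries of variance $1/n$, and with each moment of $\sqrt nX_{ij}$ uniformly bounded. Let $\Delta=\mathrm{diag}(m_i)$ take finitely many fixed positive values, each with frequency bounded below. Put $N=\Delta^{1/2}X$, and define $s(z)$ and $\lambda_*$ from the empirical law of the $m_i$. Then $\|N\|^2\le\lambda_*+o(1)$ with overwhelming probability. Set*
$$G=\begin{pmatrix}\sqrt z&-N\\-N^\top&\sqrt z\end{pmatrix}^{-1},\qquad \Pi=\begin{pmatrix}z^{-1/2}(I-\gamma s(z)\Delta)^{-1}&0\\0&\sqrt z\,s(z)I\end{pmatrix}.$$
*Uniformly for complex $z$ near a compact subinterval of $(\lambda_*,\infty)$, and for deterministic unit vectors $e,e'$,*
$$e^\top(G-\Pi)e'\prec n^{-1/2},\qquad p^{-1}\mathrm{tr}(z-N^\top N)^{-1}-s(z)\prec n^{-1}. \tag{12}$$

The upper edge is regular in their sense because $a_*>\gamma\max m$. Their bounds off the real axis carry a term $1/(n\,\mathrm{Im}\,z)$. To obtain (12), apply the maximum principle on a disc to the error times $(z-z_1)(z-z_2)$, where $z_1,z_2$ are the real boundary points.

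In the setting of Sec. 3, put $K=\gamma/(\theta^2-\gamma)$. There $a=\theta+\gamma$, and
$$w=1+\frac\gamma\theta=\frac{1+\theta}b,\qquad \lambda=(1+\theta)w,\qquad ws=\frac1\theta,\qquad Kh=\frac\gamma{\theta+\gamma},\qquad \frac{\gamma b}{\theta^2}=1-c^2. \tag{13}$$

**Lemma 4.1 (Outliers).** *With overwhelming probability, $\hat\lambda$ is the only eigenvalue of $\hat C$ in a fixed disc about $\lambda$. The quantities*
$$\hat\lambda-\lambda,\qquad u^\top v-c,\qquad u_j^\top v\ \ (j\ne k),\qquad \|v\|_\infty^2,\qquad \max_i|R_{ii}-s|$$
*are all $O_\prec(n^{-1/2})$. In the setting of Sec. 3, we also have $n^{-1}\mathrm{tr}R=\gamma s(\hat\lambda)+O_\prec(n^{-1})$ and, up to $O_\prec(n^{-1/2})$,*
$$\frac{w^2}n\mathrm{tr}R^2=-\gamma w^2s'(\lambda)=K,\qquad w\theta\,u^\top Ru=Kb,\qquad w\theta_j\,u_j^\top Ru_j=\frac{\theta_j}{\theta-\theta_j}\quad(j\neq k). \tag{14}$$

*Proof.* Condition on the types and signals. Delocalization gives $x_{ij}\prec n^{-1/2}$. The variables $y_{ij}-\mu_ix_{ij}$ are independent, centered and uniformly sub-Gaussian. They have variance $m_i+O_\prec(n^{-1})$ and third moment $O_\prec(n^{-1/2})$.

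Rescale each of them to have variance $1/n$, and call the resulting matrix $X$. The data matrix divided by $\sqrt n$ is then
$$\mathrm{diag}(\mu_i)\,ZTU^\top+N+\text{remainder},$$
where $Z=(z_{ik}/\sqrt n)$, $T=\mathrm{diag}(\theta_k^{1/2})$ and $U=(u_1,\dots,u_r)$. The remainder has independent centered entries with sub-Gaussian norms $O_\prec(n^{-3/2})$, so its operator norm is $O_\prec(n^{-1})$. It affects none of the claims, and we drop it.

Put
$$\mathcal U=\begin{pmatrix}\mathrm{diag}(\mu_i)Z&0\\0&U\end{pmatrix},\qquad J=\begin{pmatrix}0&T\\T&0\end{pmatrix},\qquad M=\mathcal U^\top G\,\mathcal U .$$
By (12) and concentration of averages over the samples, $M=M_0+O_\prec(n^{-1/2})$, where
$$M_0=\mathrm{diag}\Big(z^{-1/2}\,\mathbb E\frac{\mu^2}{1-\gamma m s(z)}\,I_r,\ \sqrt z\,s(z)I_r\Big).$$

The eigenvalues of $\hat C$ above $\lambda_*+\epsilon$ are the zeros of $\det(I-MJ)$, and they are bounded. Also
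$$\det(I-M_0J)=\prod_j\big(1-\theta_j\psi(z)\big),\qquad \psi(z)=\mathbb E\frac{\mu^2}{1/s(z)-\gamma m}.$$
This has $r$ distinct simple zeros above $\lambda_*$, one for each spike. Rouché's theorem gives the first claim.

Let $G_y$ be the analogue of $G$ for the data matrix. Its lower right block is $\sqrt z(z-\hat C)^{-1}$, and
$$G_y=G+G\,\mathcal U(J^{-1}-M)^{-1}\mathcal U^\top G,\qquad \mathcal U^\top G_y\,\mathcal U=(I-MJ)^{-1}M. \tag{15}$$
Let $\mathcal C$ be a small fixed circle about $\lambda$. On $\mathcal C$, the difference $G_y-G$ has bounded rank and norm. The entries of $G\,\mathcal U$ are $O_\prec(n^{-1/2})$, by (12) and delocalization. Hence, on $\mathcal C$,
$$\begin{aligned}
u_j^\top(z-\hat C)^{-1}u_l&=1_{j=l}\,\frac{s(z)}{1-\theta_j\psi(z)}+O_\prec(n^{-1/2}),\\
(z-\hat C)^{-1}_{ii}&=s(z)+O_\prec(n^{-1/2}),\\
p^{-1}\mathrm{tr}(z-\hat C)^{-1}&=s(z)+O_\prec(n^{-1}).
\end{aligned}$$

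Now integrate $(2\pi i)^{-1}(z-\hat C)^{-1}$ over $\mathcal C$ against $1$, $z$, $(z-\hat\lambda)^{-1}$ and $-(z-\hat\lambda)^{-2}$. The results are $vv^\top$, $\hat\lambda vv^\top$, $R$ and $R^2$. The residue of $s(z)/(1-\theta\psi(z))$ at $\lambda$ is $a\Lambda'(a)/(\theta\,\mathbb E[\mu^2w^2])$, which equals $c^2$ by (5). This proves every claim except (14).

For (14), write $z=(1+\tau)(1+\gamma/\tau)$. Then $s(z)=1/(\tau+\gamma)$, which gives the first identity, and
$$\frac{s(z)}{1-\theta_j\psi(z)}=\frac\tau{(\tau+\gamma)(\tau-\theta_j)} .$$
Setting $\tau=\theta$ gives the third identity. For $j=k$, the constant term of the Laurent series in $z$ at $\lambda$ is
$$\frac\gamma{(\theta+\gamma)^2}+\frac K{\theta+\gamma}=\frac{Kb}{w\theta},$$
which gives the second. ∎

### 4.3 Adding one sample

Let $y=Fx+B\varepsilon$ be a new sample, and put
$$t=v^\top y,\qquad \xi=v^\top x,\qquad q(z)=n^{-1}y^\top R(z)y .$$
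Then $t$, $\xi$ and $x^\top Ry$ are $O_\prec(1)$.

**Lemma 4.2 (Rank-one update).** *The $k$-th eigenpair of $\hat C+yy^\top/n$ satisfies*
$$\hat\lambda_+=\hat\lambda+\frac{w_+t^2}n,\qquad v_+=A^{-1/2}\Big(v+\frac{w_+t}nR(\hat\lambda_+)y\Big),\qquad v_+^\top y=A^{-1/2}w_+t,$$
*where*
$$w_+=\frac1{1-q(\hat\lambda_+)}=w+O_\prec(n^{-1/2}),\qquad A=1+\frac{w_+^2t^2\|R(\hat\lambda_+)y\|^2}{n^2}.$$
*Here $w$ is evaluated at the type of $y$.*

*Proof.* Concentration of quadratic forms gives $y^\top R^jy=m\,\mathrm{tr}R^j+O_\prec(\sqrt n)$ for $j=1,2$. So $q(\hat\lambda)=\gamma m/a+O_\prec(n^{-1/2})$, which is below $1$ by a fixed margin. The function $q$ is decreasing and Lipschitz near $\hat\lambda$. Hence the equation
$$(z-\hat\lambda)(1-q(z))=t^2/n$$
has a root $\hat\lambda_+\in[\hat\lambda,\hat\lambda+Ct^2/n]$.

The vector $v+(w_+t/n)R(\hat\lambda_+)y$ has squared norm $A$, and its inner product with $y$ is $w_+t$. Applying $\hat C+yy^\top/n-\hat\lambda_+$ to it gives
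$$-\frac{w_+t^2}nv-\frac{w_+t}n(y-tv)+\frac{w_+t}ny=0 .$$
So it is an eigenvector. By Lemma 4.1 for $n+1$ samples, it is the $k$-th one. ∎

Suppose $y$ is denoised in sample, among $n+1$ samples, with coefficient $\eta'$. Put $\tilde\eta=\eta'w_+$. The $k$-th term of (11) is then
$$L^{\rm in}=A^{-1}\Big(\tilde\eta^2t^2-2\tilde\eta t\xi-\frac{2\tilde\eta w_+}n\,t^2\,x^\top R(\hat\lambda_+)y\Big). \tag{16}$$
If $y$ is denoised out of sample, from $n$ samples and with coefficient $\eta$, the term is $L^{\rm out}=\eta^2t^2-2\eta t\xi$.

### 4.4 Proof of Thm. 2.1 and Cor. 2.2

Given the training data and the type of $y$,
$$\mathbb E[t\xi]=\mu\hat h,\qquad \mathbb E[t^2]=m+\mu^2\hat h+\mathrm{Var}(F_{11})\,v^\top\mathrm{diag}(\Theta)v. \tag{17}$$
The last term is $O_\prec(n^{-1})$, and $\hat h=h+O_\prec(n^{-1/2})$. This gives (7).

By (16), $L^{\rm in}=(\eta'w)^2t^2-2\eta'w\,t\xi+O_\prec(n^{-1/2})$, which gives the in-sample limit. Minimizing the two quadratics gives (8) and proves the theorem.

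For missing data, $\mu=m=\delta$. Let $\tilde{\mathbb E}$ denote expectation with density $\delta/\mathbb E\delta$. For each spike, the ratio of the out-of-sample to the in-sample term subtracted in (8) is
$$\frac{\tilde{\mathbb E}[w^2(1+h\delta)]}{(\tilde{\mathbb E}w)^2\,\tilde{\mathbb E}[1+h\delta]}\ \ge\ \frac{\tilde{\mathbb E}w^2}{(\tilde{\mathbb E}w)^2}\ \ge\ 1 .$$
The first inequality holds because $w^2$ and $1+h\delta$ both increase with $\delta$. The second is strict unless $\delta$ is constant. This proves part 1 of the corollary.

For part 2, let $\delta=1$ with probability $(1/\tau-1)d^4$, and $\delta=d$ otherwise. Choose $\ell$ so that $a=\gamma(1+d)$. Then $w=(1+d)/d$ on the first type and $w=1+d$ on the second. As $d\to0$,
$$\mathbb E\delta\sim\mathbb E\delta w\sim\mathbb E\delta w^2\sim d,\qquad \mathbb E\delta^2\sim\mathbb E\delta^2w\sim d^2,\qquad \mathbb E\delta^2w^2\sim d^2/\tau .$$
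So the spike is eventually supercritical, with $\ell\sim\gamma/d^2$, $c^2\to\tau$ and $hd^2\to\gamma\tau$. Substituting in (8) gives the two limits. ∎

### 4.5 Moments of the new sample

From now on we are in the setting of Sec. 3. Put $Q=y^\top Ry$ and $\rho=(Q-\mathbb E[Q\mid\text{training data}])/n$, so that $\rho\prec n^{-1/2}$. Let
$$\beta=\theta(u^\top Ru+\omega s).$$

**Lemma 4.3 (Moments).** *The following statements hold conditionally on the training data, uniformly on an event of overwhelming probability.*

1. *Let $(t_0,\xi_0)$ be centered Gaussian, with $\mathbb Et_0^2=b$ and $\mathbb Et_0\xi_0=\mathbb E\xi_0^2=h$. For every polynomial $P$,*
$$\mathbb EP(t,\xi)=\mathbb EP(t_0,\xi_0)+o(1),\qquad \mathbb E[\rho^2P(t,\xi)]=\mathbb E\rho^2\;\mathbb EP(t_0,\xi_0)+o(1/n).$$
2. *Up to $o(1)$,*
$$\begin{aligned}
\mathrm{Cov}(t\xi,Q)&=h(2\beta+3\nu s), & \mathrm{Cov}(t^2,Q)&=h(2\beta+6\nu s)+\kappa s,\\
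nw^2\,\mathbb E\rho^2&=2K+\kappa\gamma/\theta^2, & \mathbb E[t^2x^\top Ry]&=b\,\mathrm{tr}(\Theta R)+2h\theta\,u^\top Ru .
\end{aligned}$$

*Proof. Part 1.* Since $\|v\|_\infty\prec n^{-1/4}$, we have $\|Bv\|=1+O_\prec(n^{-1/4})$. Write $\varepsilon=\chi Bv/\|Bv\|+\varepsilon'$ with $\varepsilon'\perp Bv$. Then $\xi\sim N(0,\hat h)$ and $\chi\sim N(0,1)$ are independent of each other and of $(D,\varepsilon')$. Delocalization gives
$$t=\xi+\chi+O_\prec(n^{-1/4}).$$

The vector $y-B\varepsilon'$ has norm $O_\prec(1)$ and is independent of $\varepsilon'$ given $D$. So $Q=\varepsilon'^\top BRB\varepsilon'+O_\prec(1)$. Thus $\rho$ is within $O_\prec(n^{-1})$ of a variable independent of $(\xi,\chi)$, and both claims follow.

*Part 2.* Given $D$, the pair $(x,y)$ is Gaussian, with $\mathrm{Cov}(y)=C_D=F\Theta F+B^2$ and $\mathbb E\,xy^\top=\Theta F$. Put $f=Fu$ and $g=(B^2-I)v$. Up to errors of norm $O_\prec(n^{-1/2})$,
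$$\Theta Fv=\theta c\,u,\qquad F\Theta v=\theta c\,f,\qquad C_Dv=\theta c\,f+g+v .$$
Averaging over $D$ and using $R_{ii}=s+o(1)$ gives, up to $o(1)$,
$$\mathbb Ef^\top Rf=u^\top Ru+\omega s,\qquad \mathbb Ef^\top Rg=\nu sc,\qquad \mathbb Eg^\top Rg=\kappa s/3 .$$
Since $Rv=0$, Wick's formula yields
$$\begin{aligned}
\mathbb E\,\mathrm{Cov}(t\xi,Q\mid D)&=2\,\mathbb E(F\Theta v)^\top RC_Dv=h(2\beta+2\nu s)+o(1),\\
\mathbb E\,\mathrm{Cov}(t^2,Q\mid D)&=2\,\mathbb E(C_Dv)^\top RC_Dv=h(2\beta+4\nu s)+2\kappa s/3+o(1).
\end{aligned}$$

We must add the covariances of the conditional means. These means are
$$\mathbb E[t\xi\mid D]=v^\top\Theta Fv,\qquad \mathbb E[t^2\mid D]=v^\top C_Dv,\qquad \mathbb E[Q\mid D]=\sum_iR_{ii}B_{ii}^2+\mathrm{tr}(RF\Theta F).$$
The last trace has variance $O(\max_j\|u_j\|_\infty^2)$, so it can be dropped. The covariance of $\sum_iR_{ii}B_{ii}^2$ with the first mean is
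$$\nu\sum_iR_{ii}v_i(\Theta v)_i=h\nu s+o(1).$$
Its covariance with the second mean is
$$2\nu\sum_iR_{ii}v_i(\Theta v)_i+\frac\kappa3\sum_iR_{ii}v_i^2+O(\max_i\Theta_{ii})=2h\nu s+\frac{\kappa s}3+o(1).$$
This proves the two covariance formulas.

In the same way,
$$\mathrm{Var}\,Q=2\,\mathbb E\,\mathrm{tr}(RC_D)^2+\mathrm{Var}\,\mathrm{tr}(RC_D)=2\,\mathrm{tr}R^2+\kappa\sum_iR_{ii}^2+o(n).$$
With (13) and (14), this is the third formula. The fourth follows by averaging
$$\mathbb E[t^2x^\top Ry\mid D]=(v^\top C_Dv)\,\mathrm{tr}(\Theta FR)+2(\Theta Fv)^\top RC_Dv,$$
using $v^\top C_Dv=b+O_\prec(n^{-1/4})$, $\mathbb Ef=u$ and $\mathbb Eg=0$. ∎

### 4.6 Fluctuations of the training data

The next lemma is needed only for oracle tuning.

**Lemma 4.4 (Outlier fluctuations).** *We have*
$$n\,\mathbb E(\hat\lambda-\lambda)^2\to V:=2(1+\theta)^2(1-\gamma/\theta^2),\qquad n\,\mathbb E(\hat\lambda-\lambda)(\hat h-h)\to2(1+\theta)b(1-c^2).$$

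*Proof. Linearization.* Write $\hat c=u^\top v$, so that $\hat h=\theta\hat c^2+O_\prec(n^{-1})$. Both $\hat c^2$ and $\hat\lambda\hat c^2$ are contour integrals of $u^\top(z-\hat C)^{-1}u$. Expand the second identity of (15) to first order at $M_0$.

The matrices $M_0$ and $J$ are block diagonal over the spikes. So, up to $O_\prec(n^{-1})$, both $\hat\lambda-\lambda$ and $\hat h-h$ are integrals over $\mathcal C$ of linear combinations of the four entries of $M-M_0$ belonging to spike $k$. The coefficients depend only on $\theta$, $\gamma$ and $z$. We may omit the arcs $|\mathrm{Im}\,z|<n^{-2}$, after which all resolvents have deterministic polynomial bounds.

*Replacement.* Condition on the signals. Let $\Phi$ be $n$ times a product of two such entries, taken at two points of $\mathcal C$. Replace the entries of $X$ by $N(0,1/n)$ variables, one at a time. The bounds (12) hold for every intermediate matrix. They persist when one entry is moved by $O_\prec(n^{-1/2})$, since this moves $G$ by the same amount in norm.

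Each term of a derivative of $M$ in $X_{ij}$ contains two entries of $G\,\mathcal U$, and is therefore $O_\prec(n^{-1})$. So the derivatives of $\Phi$ of orders one to four are $O_\prec(n^{-1/2})$. The first two moments of the exchanged variables agree, and their third and fourth moments are $O_\prec(n^{-2})$.

By Taylor's formula, each replacement changes $\mathbb E\Phi$ by $O_\prec(n^{-5/2})$, and the total change is $o(1)$. It therefore suffices to prove the lemma for samples from $N(0,I+\theta uu^\top)$.

*The Gaussian case.* Rotate $u$ to the first coordinate. Let $\sqrt{1+\theta}\,\zeta$ be the first column of the data matrix. Let $nW$ be the $n\times n$ Gram matrix of the samples with that coordinate removed. The Schur complement formula gives
$$u^\top(z-\hat C)^{-1}u=\frac1{z\,[1-(1+\theta)\varphi(z)]},\qquad \varphi(z)=n^{-1}\zeta^\top(z-W)^{-1}\zeta .$$
Thus $(1+\theta)\varphi(\hat\lambda)=1$. Differentiating this equation at fixed $(\zeta,W)$ and comparing with the residue gives
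$$\hat\lambda\hat c^2=(1+\theta)\,\partial_\theta\hat\lambda .$$

Write $\varphi=\varphi_0+\varphi_1$, where $\varphi_0(z)=1/(z(1-\gamma s(z)))$. Then $\varphi_1\prec n^{-1/2}$. Since $\zeta$ is standard normal and independent of $W$, we have $n\,\mathbb E\varphi_1^2\to-2\varphi_0'$. Uniformly for $\theta$ in a small complex disc,
$$\hat\lambda=\lambda+\lambda^{(1)}+O_\prec(n^{-1}),\qquad \lambda^{(1)}=-\varphi_1(\lambda)/\varphi_0'(\lambda).$$
Since $\varphi_0(\lambda)=1/(1+\theta)$, we obtain $n\,\mathbb E(\lambda^{(1)})^2\to-2/\varphi_0'(\lambda)=V$.

By Cauchy's formula, both the expansion and this limit can be differentiated in $\theta$. Hence
$$n\,\mathbb E(\hat\lambda-\lambda)(\hat\lambda\hat c^2-\lambda c^2)\to(1+\theta)V'/2 .$$
Using (13), we conclude that
$$n\,\mathbb E(\hat\lambda-\lambda)(\hat c^2-c^2)\to\frac{(1+\theta)V'/2-c^2V}\lambda=2(1+\theta)(1-c^2)\Big(c^2+\frac1\theta\Big).$$
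Multiplying by $\theta$ finishes the proof. ∎

### 4.7 Proof of Thm. 3.1

Let $\eta$ be the out-of-sample coefficient based on $n$ samples. Let $\eta'$ be the in-sample coefficient based on $n+1$ samples, in the same dimension $p$. Put $\eta_0=h/b$, so that $\eta=\eta_0+O_\prec(n^{-1/2})$.

**Step 1: the effective coefficient.** By Lemmas 4.1 and 4.2,
$$A=1+\frac{Kt^2}n+O_\prec(n^{-3/2}),\qquad q(\hat\lambda_+)=\gamma s(\hat\lambda)+\rho-\frac{Kt^2}{wn}+d_n+O_\prec(n^{-3/2}),$$
where $d_n\prec n^{-1}$ depends only on the training data. The coefficients (9) are smooth functions of the eigenvalue and of $\gamma$. Taylor expansion of $\tilde\eta=\eta'w_+$ therefore gives
$$\tilde\eta-\eta=\alpha_0+\alpha_1\rho+\alpha_2\rho^2+\alpha_3t^2/n+O_\prec(n^{-3/2}). \tag{18}$$
The $\alpha_i$ are bounded and depend only on the training data, and $\alpha_1=\eta_0w+O_\prec(n^{-1/2})$.

By (13), the ratio of the two coefficients in (9) is $w=1/(1-\gamma s(\lambda))$. Plug-in tuning evaluates this ratio at $\hat\lambda$, while oracle tuning evaluates it at $\lambda$. Hence
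$$\alpha_0=\begin{cases}O_\prec(n^{-1})&\text{for plug-in tuning},\\ -\eta_0(K/w)(\hat\lambda-\lambda)+O_\prec(n^{-1})&\text{for oracle tuning}.\end{cases}$$

**Step 2: comparing $\mathrm{MSE}^{\rm in}_{n+1}$ with $\mathrm{MSE}^{\rm out}_n$.** By (16), up to $O_\prec(n^{-3/2})$,
$$L^{\rm in}-L^{\rm out}=2(\tilde\eta-\eta)(\eta t^2-t\xi)+(\tilde\eta-\eta)^2t^2-\frac{Kt^2}n(\eta_0^2t^2-2\eta_0t\xi)-\frac{2\eta_0w}n\,t^2x^\top Ry. \tag{19}$$
Insert (18) and average over the new sample. By Lemma 4.3, the terms containing $\alpha_2$ or $\alpha_3$ are $o(1/n)$, because
$$\mathbb E[\eta_0t_0^2-t_0\xi_0]=\eta_0b-h=0,\qquad \mathbb E[t_0^2(\eta_0t_0^2-t_0\xi_0)]=3b(\eta_0b-h)=0 .$$
The cross term $\alpha_0\alpha_1\mathbb E[\rho t^2]$ is $O_\prec(n^{-3/2})$.

Set aside the other terms containing $\alpha_0$. By Lemma 4.3, (13) and (14), the four terms of (19) contribute $1/n$ times the following limits, in order:
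$$-\frac{2h^2}{b^2}\Big(2Kb+2\omega+\frac{3\nu(1-h)-\kappa}\theta\Big),\qquad \frac{h^2}b\Big(2K+\frac{\kappa\gamma}{\theta^2}\Big),$$
$$3Kh^2,\qquad -2Khb-4Kh^2-2h\sum_{j\ne k}\frac{\theta_j}{\theta-\theta_j}.$$

For plug-in tuning, the terms set aside are $O_\prec(n^{-3/2})$, since $\mathbb E[\eta t^2-t\xi]\prec n^{-1/2}$ by (17). Adding the four limits and using $\gamma b/\theta^2=1-c^2$, we get
$$n\,\mathbb E[L^{\rm out}-L^{\rm in}]\to Kh\Big(2b+h+\frac{2h}b\Big)+\frac{h^2}{b^2}\,\Xi+2h\sum_{j\ne k}\frac{\theta_j}{\theta-\theta_j}. \tag{20}$$

For oracle tuning, (17) gives $\mathbb E[\eta t^2-t\xi]=-(\hat h-h)/b+O_\prec(n^{-1})$. The terms set aside then equal $-2\alpha_0(\hat h-h)/b+\alpha_0^2b+o(1/n)$. By Lemma 4.4, they lower the limit (20) by
$$4Kh(1-c^2)+2Kh^2(1-c^2)=2Kh(1+b)(1-c^2). \tag{21}$$

**Step 3: comparing $\mathrm{MSE}^{\rm out}_{n+1}$ with $\mathrm{MSE}^{\rm out}_n$.** By (17), the conditional mean of $L^{\rm out}$ is
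$$\eta^2\big(1+\hat h+\omega\,v^\top\mathrm{diag}(\Theta)v\big)-2\eta\hat h .$$
Now add $y$ to the training set. This changes $\eta$ by $O_\prec(n^{-1})$, while the derivative of the display in $\eta$ is $O_\prec(n^{-1/2})$. Also $\|v_+-v\|\prec n^{-1/2}$ and $\|\mathrm{diag}\,\Theta\|\prec n^{-1}$. So only the change in $\hat h$ matters at order $1/n$.

Lemma 4.2 gives
$$v_+^\top\Theta v_+-\hat h=\frac{2w}n\,t\,v^\top\Theta Ry-\frac{Kh}n\,t^2+O_\prec(n^{-3/2}).$$
Since $\mathbb E\,yy^\top=I+\Theta+\omega\,\mathrm{diag}\,\Theta$ and $Rv=0$, the mean of the right side is
$$\frac{2wh\theta\,u^\top Ru-Khb+o(1)}n=\frac{Khb+o(1)}n .$$
For either tuning, the contribution of spike $k$ to $n(\mathrm{MSE}^{\rm out}_n-\mathrm{MSE}^{\rm out}_{n+1})$ thus tends to
$$(2\eta_0-\eta_0^2)Khb=Kh\Big(h+\frac hb\Big). \tag{22}$$

**Step 4: conclusion.** Subtracting (22) from (20) gives the contribution of spike $k$ to $n(\mathrm{MSE}^{\rm out}_{n+1}-\mathrm{MSE}^{\rm in}_{n+1})$. The terms in $K$ leave $Kh(2b+h/b)$, which is $\Gamma_0$ for plug-in tuning by (13). Subtracting (21) as well leaves $Kh(1+b)(2c^2-1/b)$, which is $\Gamma_0$ for oracle tuning. Finally,
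$$\sum_k2h_k\sum_{j\ne k}\frac{\theta_j}{\theta_k-\theta_j}=2\sum_{j<k}\theta_j\theta_k\frac{c_j^2-c_k^2}{\theta_j-\theta_k}.$$
Undoing the rescaling of Sec. 4.1 proves (10). ∎

### 4.8 Proof of Cor. 3.2

The function $c^2=1-\gamma(1+1/\theta)/(\theta+\gamma)$ increases with $\theta$, so the pair terms in (10) are positive. In part 1 we have $\nu=\kappa=0$, so $\Xi=4\omega\ge0$, and $\Gamma_0>0$.

In part 2 we have $\Xi=0$, so the sign is that of $2c^2b-1$. For $\gamma=1$ this equals $2\ell-3$.

In part 3 we have $\omega=\nu=\kappa/3=1/\delta-1$. Substituting, and using $h/\theta=c^2$, gives the formula for $\Xi$. For fixed $\theta$ the term $\Gamma_0$ does not depend on $\delta$, which gives the sign for small $\delta$. As $\theta\to\infty$, we have $\Gamma_0\to2\gamma$, $h/b\to1$ and $\Xi\to2(1-1/\delta)$. ∎
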